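# Product Design under Cross-Nested Logit Choices: The Approximation Threshold of Price-Quality Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem Definition** Li, Webster and Yu (2020) optimize quality and prices under a multinomial logit (MNL) model in which quality lowers price sensitivity. They propose their approach as a basis for richer logit models. We determine how far it, or any efficient method, can go under the cross-nested logit model. Existing products are allowed if they share no nest with the new ones.

**Academic/Practical Relevance** With a common price sensitivity, cross-nested logit pricing has a closed-form solution. The interaction makes sensitivities unequal. We measure its strength by $\kappa$, the ratio of the largest effective sensitivity to the smallest.

**Methodology** We combine a convex potential function, a minimax argument, a screening construction and a reduction from Label Cover.

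**Results** For every fixed $\kappa>1$ there is a threshold $\rho^*(\kappa)>1$. Every larger approximation factor is attainable in polynomial time, given a one-dimensional quality search for each product. Every smaller factor is NP-hard. With $\gamma$ denoting Euler's constant,
$$e^{-1-\gamma}\ln\kappa\;\le\;\rho^*(\kappa)\;\le\;e^{-1-\gamma}\ln\kappa+2,$$
and $\rho^*(\kappa)=1+\frac18\ln^2\kappa+O(\ln^3\kappa)$ as $\kappa\to1$. The hard instances have many nests and small dissimilarity parameters.

**Managerial Implications** For worst-case performance, the form of the MNL quality rule can be kept, but the MNL markup rule must be replaced. It suffices to try a fixed list of markup schedules.

**Keywords:** *Pricing, Cross-Nested Logit, Product Line Design, Hardness of Approximation*

## 1 Introduction

Products in a line usually resemble one another in several overlapping ways. A hotel suite sold with a spa credit competes closely with other suites and also with other spa packages. A large phone with extra storage competes with other large phones and with other high-storage phones. The MNL model cannot represent such patterns. The cross-nested logit (CNL) model does so by letting each product belong to several nests.

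Li, Webster and Yu (2020), henceforth LWY, add a price-quality interaction to the MNL model. They solve two problems: (i) choosing prices for given qualities, and (ii) choosing both. Their solution requires one scalar equation and a separate quality search for each product. They name CNL among the models for which their methods could provide a foundation. This paper finds the limit of that extension.

We make three contributions. First, for each fixed sensitivity ratio $\kappa$, we identify the best polynomial-time approximation factor, assuming P $\ne$ NP. It is approached by an algorithm that keeps the LWY quality rule and tries finitely many markup schedules. The schedules do not depend on the nests.

Second, we compute this factor to within an additive 2 for every $\kappa$. It grows as $e^{-1-\gamma}\ln\kappa\approx0.2065\ln\kappa$. The constant comes from markups of the form
$$m_i=\theta+\int_0^\infty\frac{e^{-t}\,dt}{\tau+(b_i-\beta_ix_i)\,t}, \tag{1}$$
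where $b_i-\beta_ix_i$ is the effective price sensitivity of product $i$, and $\theta$ and $\tau$ are common to all products. The worst-case factor of equal markups is asymptotically at least $e^\gamma\approx1.78$ times larger.

Third, we compute the threshold to second order for weak interaction. Every fixed $\kappa>1$ rules out a polynomial-time approximation scheme unless P = NP, but the unavoidable loss is only about $\frac18\ln^2\kappa$.

Section 2 discusses related work. Section 3 states the model and results, and Section 4 concludes. Proofs are in the appendix.

## 2 Literature Review

One stream of work finds tractable pricing problems among the generalized extreme value (GEV) models of McFadden (1978), which include CNL. Li and Huh (2011) and Gallego and Wang (2014) treat disjoint nests. Li and Webster (2017) give conditions for a unique optimum under the paired combinatorial logit model. Zhang et al. (2018) solve unconstrained pricing for GEV models with a common price sensitivity, where equal markups are optimal. That is our case $\kappa=1$.

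A second stream addresses nonconcave problems. Pham and Mai (2026) show by example that revenue need not be unimodal when nests overlap, and develop solution methods. For finite mixtures of logits, van de Geer and den Boer (2022) give an approximation scheme whose running time is exponential in the number of segments. Zhu et al. (2026) prove NP-hardness for mixtures with discrete prices. These papers do not determine the approximability of unconstrained CNL pricing.

A third stream proves logarithmic bounds. Berbeglia and Joret (2020) analyze revenue-ordered assortments, and Gallego and Berbeglia (2024) analyze pricing along a single direction. Their guarantees have the form $1+\ln(\text{a ratio of prices})$. Chalermsook et al. (2013) and Aouad et al. (2018) prove nearly logarithmic hardness for unit-demand pricing and ranking-based assortment problems. Our upper and lower bounds match, including the leading constant.

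We borrow several tools. Lemma 4 is a bounded-size form of Feldman's (2006) hardness theorem for learning monomials. Turning a finite gap example into a matching hardness result follows the pattern of Raghavendra (2008), although we need only P $\ne$ NP. Lemma 3 uses the spectral representation of max-stable laws (de Haan 1984) and a variant of the standard price-discounting trick for breaking near ties. The example behind Theorem 4 is a screening problem in the spirit of Mussa and Rosen (1978).

## 3 Model

As in LWY, new product $i\in I$ has quality $x_i\in[0,x_i^+]$, price $p_i$, continuous unit cost $c_i(x_i)\ge0$ and markup $m_i=p_i-c_i(x_i)$. Its attraction is
$$y_i=\exp\big(x_i+a_i-(b_i-\beta_ix_i)p_i\big).$$
Let $r_i=1/(b_i-\beta_ix_i)>0$. We choose the currency unit so that $r_i\in[1,\kappa]$ for all products and feasible qualities. With common parameters $b$ and $\beta$, one can take $\kappa=b/(b-\beta\max_ix_i^+)$.

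The CNL generating function is
$$G(\boldsymbol y)=\sum_k\Big(\sum_{i\in I}(\alpha_{ik}y_i)^{1/\lambda_k}\Big)^{\lambda_k},\qquad \alpha_{ik}\ge0,\quad 0<\lambda_k\le1 .$$
The nests $k$ are listed in the input, and $\lambda_k$ is the dissimilarity parameter of nest $k$. Any normalization of the weights $\alpha_{ik}$ can be absorbed in $a_i$. We assume that $G$ is not identically zero. It is nondecreasing, convex and homogeneous of degree one, hence subadditive.

Put $w_i=y_i\,\partial G/\partial y_i$, so that $\sum_iw_i=G$. Product $i$ is bought with probability $w_i/(1+G)$, and profit is
$$\pi=\frac{\sum_im_iw_i}{1+G}.$$
Let $\pi^*$ be its supremum. We allow $m_i=\infty$ as a limit, meaning that $i$ is withheld. A $\rho$-approximation is a solution with $\pi\ge\pi^*/\rho$.

Suppose there are also existing products outside these nests, with total attraction $D-1$ and stand-alone profit $\bar\pi_J\ge0$. Then
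$$\pi-\bar\pi_J=\frac{\sum_i(m_i-\bar\pi_J)w_i}{D+G}.$$
This is the problem above with costs raised by $\bar\pi_J$ and $G$ divided by $D$. Our guarantees therefore apply to the incremental profit, and hence to the total. We omit existing products from now on.

### 3.1 Price Optimization

For a profit target $\theta$, write
$$m_i=\theta+r_iv_i,\qquad A_i=\exp\big(x_i+a_i-(c_i(x_i)+\theta)/r_i\big),$$
so that $y_i=A_ie^{-v_i}$. Define $F(\boldsymbol v)=\sum_ir_iv_iw_i$. Then
$$\pi-\theta=\frac{F(\boldsymbol v)-\theta}{1+G}. \tag{2}$$
Products and functions of vectors are taken coordinatewise. We use $\varphi(v)=ve^{1-v}$, whose unique maximum is $\varphi(1)=1$.

**Lemma 1.** *For every $\boldsymbol v$, $eF(\boldsymbol v)\le G(\boldsymbol{rA})$.*

Under MNL, the LWY markup rule $v_i=1$ attains this bound. Under CNL we allow $v_i$ to depend on $r_i$.

**Definition 1.** A *schedule* is an efficiently computable function $v:[1,\kappa]\to[0,\infty]$, applied by setting $v_i=v(r_i)$. A finite list of schedules is *$\rho$-good* if, for every product set, every CNL function $G$, every $\boldsymbol A>0$ and every $\boldsymbol r\in[1,\kappa]^I$, some schedule in the list gives $eF\ge G(\boldsymbol{rA})/\rho$. Let $\rho^*(\kappa)$ be the infimum of the $\rho$ for which a $\rho$-good list exists.

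Our main list uses the exponential integral $E_1(z)=\int_z^\infty e^{-t}t^{-1}dt$ through the function
$$g(z)=e^zE_1(z)=\int_0^\infty\frac{e^{-t}}{z+t}\,dt .$$

**Theorem 1.** *Let $\Lambda=\ln(225\kappa)$ and $N=\lceil10\Lambda^2\rceil$. The following list is $(e^{-1-\gamma}\ln\kappa+1.97)$-good:*

*(a) $v(r)=g(\tau_lr)$, where $\tau_l=e^{-\Lambda+l\Lambda/N}$ and $l=0,\dots,N$;*

*(b) $v(r)=\mu_l/r$, where $\mu_l=\kappa2^{-l}$ and $l=0,\dots,\lfloor\log_2\kappa\rfloor$.*

Schedules (a) give the markups (1). These rise with quality when $b$ and $\beta>0$ are common, as the LWY markups do. Schedules (b) give equal markups and serve only to control the additive constant.

### 3.2 Quality and Price Optimization

Let $x_i(\theta)$ maximize $r_iA_i$ over the feasible qualities of product $i$. In problem (i) only one quality is feasible. In problem (ii) the first-order condition of this search is equation (17) of LWY. Let $B(\theta)=G(\boldsymbol{rA})/e$ at these qualities. The function $B$ is positive, continuous and decreasing.

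**Algorithm 1.** *(Input: a $\rho$-good list)*

1. *Solve $\rho\theta=B(\theta)$ by bisection.*
2. *Set $x_i=x_i(\theta)$ for every product.*
3. *For each schedule, evaluate the prices $p_i=c_i(x_i)+\theta+r_iv(r_i)$. Return the most profitable ones.*

**Theorem 2.** *For problems (i) and (ii), Algorithm 1 earns at least $\theta$, and $\pi^*\le\rho\theta$.*

For problem (ii), statements about running time assume that the one-dimensional searches can be done efficiently to any fixed relative accuracy. Finite precision increases the factor by an arbitrarily small amount. For fixed $\kappa$, every factor above $\rho^*(\kappa)$ is thus attainable in polynomial time. The list in Theorem 1 gives the factor $e^{-1-\gamma}\ln\kappa+2$ with $O(1+\ln^2\kappa)$ schedules, even when $\kappa$ is part of the input.

### 3.3 Effect of the Interaction on Attainable Profit

Algorithm 1 gives the same markup to products with the same sensitivity, whatever nests they belong to. The next theorem shows that no efficient algorithm improves on its worst-case factor.

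**Theorem 3.** *Fix $\kappa>1$ and $1\le\rho<\rho^*(\kappa)$. For every sufficiently small fixed rational $\lambda>0$, finding a $\rho$-approximation for problem (i) or (ii) is NP-hard. This holds with common $b$ and $\beta$, no existing products, nests of bounded size, and $\lambda_k=\lambda$ for all $k$.*

**Theorem 4.** *For every $\kappa>1$, we have $\rho^*(\kappa)>1$ and*
$$e^{-1-\gamma}\ln\kappa\;\le\;\rho^*(\kappa)\;\le\;\min\Big\{e^{-1-\gamma}\ln\kappa+2,\ \frac1{\varphi(\sqrt\kappa)}\Big\}.$$
*As $\kappa\to1$, $\rho^*(\kappa)=1+\frac18\ln^2\kappa+O(\ln^3\kappa)$.*

For large $\kappa$, the dissimilarity parameter needs to shrink only polylogarithmically.

**Corollary 1.** *There is an absolute constant $C$ such that, for all sufficiently large fixed $\kappa$ and every fixed rational $0<\lambda\le(\ln\kappa)^{-6}$, the factor $e^{-1-\gamma}\ln\kappa-C$ is NP-hard with $\lambda_k=\lambda$ and nests of size at most $(\ln\kappa)^C$.*

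#### Examples

*The MNL markup rule.* Put two products in one nest with unit weights. Let $\boldsymbol r=(1,\kappa)$ and $\boldsymbol A=(1+\eta,1)$. As $\lambda\to0$, the schedule $v\equiv1$ sends all of the nest's demand to product 1. Then $eF\to1+\eta$, while $G(\boldsymbol{rA})\ge\kappa$. Letting $\eta\to0$ shows that this schedule alone is not $\rho$-good for any $\rho<\kappa$.

*Equal markups.* Take $G=\sum_{l=1}^Ly_l$ and $h=(\ln\kappa)/L$. Let $r_l=e^{lh}$, and let $A_l=\eta/r_l$ at $\theta=0$. As $\eta\to0$, $\pi^*\sim\eta L/e$. A common markup $m>0$ earns at most
$$\eta\sum_l(m/r_l)e^{-m/r_l}\le\eta\,(1/h+1/e),$$
because the summand is unimodal in $\ln r_l$, with integral 1 and maximum $1/e$. Letting $L\to\infty$ shows that the worst-case factor of equal markups is at least $e^{-1}\ln\kappa$.

*Moderate interaction.* The joint optimization examples of LWY have $\kappa\le2.5$. Since $\varphi(\sqrt{2.5})>0.88$, Algorithm 1 with the single schedule $\sqrt\kappa/r$ earns at least 88% of the optimum in this range, for any nesting of the new products.

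## 4 Conclusion and Discussion

Unless P = NP, the exact and efficient solution of LWY does not extend to overlapping nests. Its structure does extend: one scalar equation, separate quality searches and a fixed list of schedules approach the best possible worst-case guarantee. Equal markups attain the threshold to second order when the interaction is weak. When it is strong, the list in Theorem 1 attains the optimal leading constant and equal markups do not.

We have not found a closed form for $\rho^*(\kappa)$ at intermediate $\kappa$. Better factors may be possible when the number of nests is fixed or the dissimilarity parameters are bounded away from zero. Our guarantees also do not cover existing products that share nests with new ones.

## A Appendix

### A.1 Proof of Lemma 1

*Proof.* Convexity and homogeneity give $\nabla G(\boldsymbol y)\cdot\boldsymbol z\le G(\boldsymbol z)$ for $\boldsymbol y>0$ and $\boldsymbol z\ge0$. Since $\varphi\le1$ and $\nabla G\ge0$,
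$$eF=\sum_i\varphi(v_i)\,r_iA_i\frac{\partial G}{\partial y_i}\le\nabla G(\boldsymbol y)\cdot\boldsymbol{rA}\le G(\boldsymbol{rA}).$$
Infinite coordinates follow by taking limits. □

### A.2 Proof of Theorem 1

*Proof.* The function $g$ is decreasing, satisfies $g'(z)=g(z)-1/z$, and has $g(z)+\ln z\to-\gamma$ as $z\to0$. Hence
$$H(z):=\int_0^zg(t)\,dt=g(z)+\ln z+\gamma$$
is concave. Jensen's inequality gives $g(z)\ge1/(1+z)$. The inequality $z+t\ge2\sqrt{zt}$ gives $H(z)\le\Gamma(\tfrac12)\sqrt z\le1.78\sqrt z$.

Let $F_\tau$ be the value of $F$ under the schedule $g(\tau r)$, and let $F^*$ be the largest value of $F$ over the list. Define
$$\Phi(\tau)=\frac{G(\boldsymbol Ae^{-g(\tau\boldsymbol r)})}{\tau}=e^\gamma G\big(\boldsymbol{rA}e^{-H(\tau\boldsymbol r)}\big).$$
The second expression shows that $\Phi$ is convex and that $\Phi(0)=e^\gamma G(\boldsymbol{rA})$. Along this family, $dy_i/d\tau=(1/\tau-r_iv_i)y_i$. Thus $dG/d\tau=G/\tau-F_\tau$, and
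$$\Phi'(\tau)=-F_\tau/\tau. \tag{3}$$
We bound $\Phi(0)$ in three parts.

*The range $[\tau_0,1]$.* By convexity and (3), $\Phi(\tau_l)-\Phi(\tau_{l+1})\le(e^{\Lambda/N}-1)F^*$. Summing over $l$ gives
$$\Phi(\tau_0)-\Phi(1)\le(\Lambda+\Lambda^2/N)F^*\le(\Lambda+0.1)F^*.$$

*The endpoint $\tau=1$.* Here $r_iv_i\ge r_i/(1+r_i)\ge\frac12$, so $\Phi(1)\le2F^*$.

*The range $[0,\tau_0]$.* Subadditivity and $1-e^{-H}\le H$ give
$$\Phi(0)-\Phi(\tau_0)\le1.78\,e^\gamma\sqrt{\tau_0}\;G(\boldsymbol r^{3/2}\boldsymbol A).$$
Every $r\in[1,\kappa]$ lies in some interval $(\mu_l/2,\mu_l]$. There $r^{3/2}\le\mu_l^{3/2}e^{1-\mu_l/r}$, because $t-1\le\frac32\ln t$ on $[1,2]$. Schedule (b) has $F=\mu_lG(\boldsymbol Ae^{-\mu_l/\boldsymbol r})$. By subadditivity,
$$G(\boldsymbol r^{3/2}\boldsymbol A)\le e\sum_l\sqrt{\mu_l}\,F^*\le9.29\sqrt\kappa\,F^*.$$
Since $\sqrt{\tau_0\kappa}=1/15$, this range contributes at most $1.97F^*$.

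Adding the three parts and using $\ln225<5.42$, we obtain $e^\gamma G(\boldsymbol{rA})\le(\ln\kappa+9.5)F^*$. Finally, $9.5\,e^{-1-\gamma}<1.97$. □

### A.3 Proof of Theorem 2

*Proof.* Some schedule gives $F\ge B(\theta)/\rho=\theta$. By (2), its profit is at least $\theta$.

Suppose that some design has profit $\theta'>\rho\theta$. Lemma 1 implies $\rho\ge1$, so $\theta'>\theta$. Applying (2) to this design with target $\theta'$ gives $F=\theta'$. Lemma 1 and the monotonicity of $G$ then give
$$\theta'\le B(\theta')\le B(\theta)=\rho\theta,$$
a contradiction. □

### A.4 Proof of Theorem 3

We first express $\rho^*$ through finite screening problems. We then turn each such problem into a hardness result.

A *market* has classes $j=1,\dots,L$ with parameters $r_j\in[1,\kappa]$, and finitely many types $t$ with probabilities $\omega_t$. A type is a vector of offsets $o_{tj}\in\mathbb R\cup\{-\infty\}$ satisfying $\max_jr_je^{o_{tj}}=1$. Fix a class attaining this maximum and call it the *home class* of $t$.

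Let $X\in[0,\infty]^L$ and $\delta\in(0,1]$. Class $j$ is *$\delta$-admissible* for $t$ if $o_{tj}-X_j$ is finite and at least $\max_l(o_{tl}-X_l)-\delta$. Define
$$V_t^\delta(X)=\max_{j\ \delta\text{-admissible}}r_je^{o_{tj}}\varphi(X_j),\qquad \mathrm{val}_\delta=\sup_X\sum_t\omega_tV_t^\delta(X),$$
where an empty maximum is zero. Then $V_t^\delta\in[0,1]$, and $\mathrm{val}_\delta$ is nondecreasing in $\delta$. On $[0,\infty)$, the function $\varphi$ is $e$-Lipschitz and satisfies $\varphi(v)\le e/v$.

For $v>1/\delta$, put $\hat v=\infty$. For $0\le v\le1/\delta$, let $\hat v$ be $v$ rounded down to a multiple of $\delta/2$.

**Lemma 2.** *Fix a type $t$ and a nest $k$ with at most $K$ products. Suppose each product $i$ of class $j$ has $r_i=r_j$, $\alpha_{ik}A_i=e^{o_{tj}}$ and $v_i\ge0$. Let $X_j$ be the least $\hat v_i$ among the nest's products of class $j$, or $\infty$ if there are none. If the nest's dissimilarity parameter satisfies*
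$$\lambda\le\frac{\delta}{4\ln(3K/\delta)}, \tag{4}$$
*then the nest contributes at most $V_t^\delta(X)+5\delta$ to $eF$.*

*Proof.* Let $j(i)$ be the class of $i$. Put $z_i=o_{tj(i)}-v_i$ and $U=\max_iz_i$. We may assume that $U$ is finite. With $s_i=e^{z_i/\lambda}/\sum_{i'}e^{z_{i'}/\lambda}$, the contribution is
$$\sum_ir_ie^{o_{tj(i)}}\varphi(v_i)\,s_i^{1-\lambda}. \tag{5}$$
Each coefficient of $s_i^{1-\lambda}$ is at most 1. Since $\lambda\le\frac12$, products with $z_i<U-\delta/2$ contribute at most $Ke^{-\delta/(4\lambda)}\le\delta/3$ in total.

Consider any other product $i$, of class $j$. If $v_i>1/\delta$, its coefficient is at most $e\delta$. Otherwise $0\le v_i-X_j\le\delta$, and
$$o_{tj}-X_j\ge U-\delta/2\ge\max_l(o_{tl}-X_l)-\delta.$$
So $j$ is $\delta$-admissible, and the coefficient is at most $V_t^\delta(X)+e\delta$.

Also $\sum_is_i^{1-\lambda}\le K^\lambda\le e^{\delta/4}\le1+\delta/3$. Therefore (5) is at most
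$$(V_t^\delta(X)+e\delta)(1+\delta/3)+\delta/3\le V_t^\delta(X)+5\delta.\qquad\square$$

**Lemma 3.** *$1/\rho^*(\kappa)$ is the infimum of $\mathrm{val}_\delta$ over all markets and all $\delta\in(0,1]$.*

*Proof.* Call the infimum $v_0$. Given a market, create one product per class, with $A_j=1$, and one nest per type, with weights $\omega_te^{o_{tj}}$. Then $G(\boldsymbol{rA})\ge1$. For any $\delta'\le\delta$ and sufficiently small $\lambda$, Lemma 2 gives $eF\le\mathrm{val}_\delta+5\delta'$ under every schedule. Hence $1/\rho^*\le v_0$.

For the reverse inequality, fix a small rational $\eta>0$. Use as classes all the numbers $r_j=(1+\eta)^{j-1}$ in $[1,\kappa]$. Let $\underline V_t(X)$ be the *minimum* of $r_je^{o_{tj}}\varphi(X_j)$ over the exact maximizers of $o_{tj}-X_j$. Set it to zero if all these differences are $-\infty$.

*Step 1: a finite set of price vectors.* Given $X$, add $\eta$ to every coordinate. Replace coordinates above $1/\eta$ by $\infty$, and round the others up to multiples of $\delta$. Call the result $Y$. For each type, either $V_t^\delta(X)\le2e\eta$, or the class $j$ attaining $V_t^\delta(X)$ is $2\delta$-admissible at $Y$ and loses at most $e\eta+e\delta$ in value.

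Set $X'_l=Y_l-\sqrt\delta\,\ln(r_lY_l)$ on the finite coordinates, and $X'_l=\infty$ on the others. As $\delta\to0$ with $\eta$ fixed, $X'_l-Y_l\to0$ and $X'_l/Y_l\to1$ uniformly on the finite coordinates.

In the second case above, let $j'$ be any maximizer of $o_{tl}-X'_l$. Then $e^{o_{tj'}-X'_{j'}}\ge e^{o_{tj}-X'_j}$. Combining this with the $2\delta$-admissibility of $j$ at $Y$ gives
$$r_{j'}Y_{j'}\ge e^{-2\sqrt\delta}\,r_jY_j.$$
Multiplying these two inequalities shows that the value of $j'$ at $X'$ is at least $1-o(1)$ times the value of $j$ at $Y$, uniformly in $t$ and $X$. Thus, for a sufficiently small rational $\delta$,
$$\underline V_t(X')\ge V_t^\delta(X)-6\eta\quad\text{for every type }t\text{ and every }X .$$
The vectors $X'$ range over a finite set $\mathcal X\subset(0,\infty]^L$.

*Step 2: minimax.* Every finite mixture of types is a market, so some $X'\in\mathcal X$ has $\sum_t\omega_t\underline V_t(X')\ge v_0-6\eta$. Hence the convex hull of the vectors $(\underline V_t(X'))_{X'\in\mathcal X}$, taken over all possible types, avoids the open orthant in which every coordinate is below $v_0-6\eta$. A separating hyperplane gives a distribution on $\mathcal X$ under which
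$$\mathbb E\,\underline V_t(X')\ge v_0-6\eta\quad\text{for every type }t. \tag{6}$$

*Step 3: from types to nests.* We can write $G(\boldsymbol y)=\int\max_iZ_iy_i\,d\nu(\boldsymbol Z)$ for a finite measure $\nu$. A nest with $\lambda_k<1$ contributes the law of $Z_i=\alpha_{ik}\xi_i/\Gamma(1-\lambda_k)$, where the $\xi_i$ are independent and $\Pr(\xi_i\le z)=\exp(-z^{-1/\lambda_k})$. A nest with $\lambda_k=1$ contributes a unit point mass on each coordinate axis.

A positive maximum is attained at a unique index $i^*$ almost everywhere. Differentiating under the integral gives
$$F=\int r_{i^*}v_{i^*}Z_{i^*}y_{i^*}\,d\nu.$$
Assign each product to a class by rounding $r_i$ down to a class parameter $\underline r_i$. Each $X'\in\mathcal X$ then defines a step schedule.

For $\boldsymbol Z\ne0$, let $M(\boldsymbol Z)=\max_i\underline r_iZ_iA_i$. Define a type by
$$e^{o_{tj}}=\max_{i\text{ in class }j}Z_iA_i/M(\boldsymbol Z).$$
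The class of $i^*$ maximizes $o_{tj}-X'_j$, so the integrand of $eF$ is at least $M(\boldsymbol Z)\underline V_t(X')$. By (6),
$$\mathbb E[eF]\ge(v_0-6\eta)\,G(\underline{\boldsymbol r}\boldsymbol A)\ge\frac{v_0-6\eta}{1+\eta}\,G(\boldsymbol{rA}).$$
Here $v_0>6\eta$ for small $\eta$, since $v_0\ge1/\rho^*>0$. Some schedule does at least as well as the average. Letting $\eta\to0$ gives $1/\rho^*\ge v_0$. □

We use the following consequence of Arora et al. (1998) and Raz (1998). A Label Cover instance is a bipartite graph with a map $[R]\to[R]$ on each edge. A labeling of the vertices satisfies an edge if the map sends the left label to the right label. For every fixed $\eta\in(0,\frac12]$ there is an $R\le\eta^{-O(1)}$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a fraction $\eta$ of the edges.

**Lemma 4.** *Fix a rational $\varepsilon\in(0,\frac12]$. Given explicit distributions $\mathcal P$ and $\mathcal N$ on subsets $S$ of a finite set $\Omega$, with $|S|\le\varepsilon^{-O(1)}$, it is NP-hard to distinguish the following cases.*

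*YES: some $T\subseteq\Omega$ has $\mathcal P(S\cap T\ne\emptyset)=1$ and $\mathcal N(S\cap T\ne\emptyset)\le\varepsilon$.*

*NO: every $T\subseteq\Omega$ has $|\mathcal P(S\cap T\ne\emptyset)-\mathcal N(S\cap T\ne\emptyset)|\le\varepsilon$.*

*Proof.* Put $s=\lceil2/\varepsilon\rceil$, $p=\varepsilon/(2s)$ and $M=\lceil p^{-1}\ln(2/\varepsilon)\rceil$. Take Label Cover with $\eta=\varepsilon/(2s^2M^2)$. Let $\Omega$ consist of all pairs of a left vertex and a label. Generate $S$ as follows.

1. Choose the right endpoint of a uniform edge. Draw $s$ independent uniform edges at that vertex, with left endpoints $u_1,\dots,u_s$ and maps $f_1,\dots,f_s$.
2. Independently for each label $\ell$, draw a set $B_\ell\subseteq[s]$. Under $\mathcal P$ it is a uniform singleton. Under $\mathcal N$ it is $[s]$ with probability $1/s$, and empty otherwise.
3. Put $(u_i,\ell)$ in $S$ whenever $i\in B_{f_i(\ell)}$.
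4. Independently for each pair $(i,\ell)$, also add $(u_i,\ell)$ with probability $p$.

Then $|S|\le sR\le\varepsilon^{-O(1)}$. For fixed $\varepsilon$, both distributions can be listed in polynomial time.

If a labeling satisfies every edge, let $T$ consist of the left vertices paired with their labels. Under $\mathcal P$, step 3 always hits $T$. Under $\mathcal N$, the probability of a hit is at most $1/s+sp\le\varepsilon$.

Now suppose that no labeling satisfies more than a fraction $\eta$ of the edges. Fix $T$, let $T_u=\{\ell:(u,\ell)\in T\}$, and condition on step 1. If some $|T_{u_i}|>M$, both probabilities of missing $T$ are at most $(1-p)^M\le\varepsilon/2$. If the sets $f_i(T_{u_i})$ are pairwise disjoint, both probabilities equal
$$(1-1/s)^{\sum_i|f_i(T_{u_i})|}\,(1-p)^{\sum_i|T_{u_i}|}.$$

In the remaining case, two of the sampled edges have lists of size at most $M$ whose images intersect. Let $q$ be the probability of this event for a fixed pair of indices. Label each left vertex by a uniform member of its list. Label each right vertex by choosing a uniform incident edge and mapping a fresh uniform member of that edge's list. Use arbitrary labels when a list is empty.

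In expectation this labeling satisfies at least a fraction $q/M^2$ of the edges, so $q\le M^2\eta$. The remaining case therefore has probability at most $s^2M^2\eta=\varepsilon/2$. Overall, the two hitting probabilities differ by at most $\varepsilon$. □

**Lemma 5.** *Fix a market and a rational $\delta\in(0,\frac12)$. Every approximation factor below*
$$\frac{1-2\delta}{\mathrm{val}_\delta+6\delta}$$
*is NP-hard for problems (i) and (ii). The instances have common $b$ and $\beta$, nests of size at most $K=(L/\delta)^{O(1)}$, and any fixed rational $\lambda>0$ satisfying (4).*

*Proof.* Apply Lemma 4 with $\varepsilon=\delta^3/(4L)$. Let $K$ be $L$ times its bound on $|S|$, and let $\zeta=\delta/K$.

The products are $L$ copies of $\Omega$, with copy $j$ forming class $j$. Take $b=1$, any fixed rational $\beta>0$, and zero costs. Give class $j$ the quality $(1-1/r_j)/\beta$, and set $a_i=-x_i$. With $\theta=0$, this makes $A_i=1$.

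For each type $t$, consider independent sets $S_1,\dots,S_L$. The set for the home class has law $\mathcal P$, and the others have law $\mathcal N$. For each outcome, create one nest containing the set $S_j$ from copy $j$, for every $j$. Give its class-$j$ products the weight
$$\zeta\,\omega_t\Pr(S_1,\dots,S_L)\,e^{o_{tj}}.$$
There are polynomially many nests.

Negative markups never help. Raising one to zero removes a negative term and weakly raises every other purchase probability. For $\boldsymbol v\ge0$ we have $G\le\zeta K=\delta$, and so $(1-\delta)F\le\pi\le F$.

*YES case.* Set $v_i=1$ on every copy of $T$, and withhold all other products. For each type, with probability at least $1-L\varepsilon\ge1-\delta$, the nest contains an offered product of the home class and none of any other class. In that event, (5) equals $\sum_is_i^{1-\lambda}\ge1$. Thus $e\pi^*/\zeta\ge1-2\delta$.

*NO case.* Fix any $\boldsymbol v\ge0$, and let $X_j$ be the least $\hat v_i$ over the set $S_j$ in copy $j$. Lemma 2 gives
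$$eF/\zeta\le\sum_t\omega_t\,\mathbb E_tV_t^\delta(X)+5\delta,$$
where $\mathbb E_t$ refers to the sets drawn for type $t$.

Each $X_j$ takes at most $4/\delta^2$ values. For finite $c$, the event $X_j\le c$ says that $S_j$ meets a fixed set. The laws of $X_j$ under $\mathcal P$ and $\mathcal N$ are therefore within total variation distance $4\varepsilon/\delta^2\le\delta$.

Replace the home set's law by $\mathcal N$. This changes each expectation by at most $\delta$, and the law of $X$ no longer depends on $t$. The sum over types can now be taken inside the expectation, where it is at most $\mathrm{val}_\delta$. Hence $e\pi^*/\zeta\le\mathrm{val}_\delta+6\delta$.

The finitely many constants $\omega_t$, $e^{o_{tj}}$ and $r_j$ can be replaced by nearby rationals. For fixed $\lambda$, this changes each $w_i$, and so the profit, by a factor arbitrarily close to 1, uniformly in $\boldsymbol v\ge0$. This proves the claim for problem (i).

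For problem (ii), let $x_i^+$ be the quality assigned above. At constant attraction and nonnegative price, $dp_i/dx_i=(1+\beta p_i)r_i>0$. Since costs are zero, choosing $x_i=x_i^+$ is optimal. The two problems therefore have the same value. □

*Proof of Theorem 3.* By Lemma 3, some market has $\mathrm{val}_\delta<1/\rho$. Decreasing $\delta$ does not increase $\mathrm{val}_\delta$. For a sufficiently small rational $\delta$, the gap in Lemma 5 therefore exceeds $\rho$. □

### A.5 Proof of Theorem 4

*Proof.* Write $\sigma=\ln\kappa$.

*Upper bounds.* The first is Theorem 1. The schedule $\sqrt\kappa/r$ gives
$$eF=G\big(\boldsymbol{rA}\,\varphi(\sqrt\kappa/\boldsymbol r)\big)\ge\varphi(\sqrt\kappa)\,G(\boldsymbol{rA}),$$
because $\varphi$ is unimodal and $\varphi(\sqrt\kappa)\le\varphi(1/\sqrt\kappa)$. Note that $1/\varphi(\sqrt\kappa)=1+\sigma^2/8+O(\sigma^3)$.

*Lower bound for weak interaction.* Take two classes, with $r_1=1$ and $r_2=\kappa$. Take two equally likely types, with offsets $(0,-\infty)$ and $(-\eta,-\sigma)$, where $\eta=\sigma^2/(1+\sigma)$. Let $\delta=\min\{\eta,(\sigma-\eta)/2\}$.

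Class 2 is admissible for the second type only if $X_1-X_2\ge\sigma-\eta-\delta>0$. Hence
$$\mathrm{val}_\delta\le\max\Big\{\frac{1+e^{-\eta}}2,\ \sup_{X_1-X_2\ge\sigma-\eta-\delta}\frac{\varphi(X_1)+\varphi(X_2)}2\Big\}<1.$$
As $\sigma\to0$, the first term is $1-\sigma^2/2+O(\sigma^3)$. In the second term, unimodality lets us take $X_2\le1\le X_1$ with the constraint tight. Since $\varphi(1+u)=1-u^2/2+O(|u|^3)$, this term is $1-\sigma^2/8+O(\sigma^3)$. Lemma 3 now gives $\rho^*>1$ and the stated expansion.

*The logarithmic lower bound.* Let $E_2(z)=\int_z^\infty E_1(t)\,dt$, which decreases from 1 to 0. We use the bounds
$$\frac1{z+2}\le e^zE_2(z)\le1$$
(Abramowitz and Stegun 1964, 5.1.19). Define $f$ on $[0,\infty)$ by
$$f(d)=H(z),\qquad d=-\ln E_2(z).$$
Then $f(0)=0$ and $f'(d)=e^zE_2(z)=e^{z-d}$. Since $z$ increases with $d$ and $z\le d$,
$$\frac1{d+2}\le f'(d)\le1,\qquad f'(d+u)\ge e^{-u}f'(d)\quad(u\ge0). \tag{7}$$

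Let $\Psi(U)=-e^{1+\gamma}E_2(e^{U-\gamma})$. It increases from $-e^{1+\gamma}$ to $0$, and $\Psi'(U)=e^{1+U}E_1(e^{U-\gamma})$. The function $u\mapsto E_1(e^u)$ is convex, since its derivative is $-\exp(-e^u)$. Its tangent at $u=\ln z$ gives
$$e^zE_1(e^{U-\gamma})\ge g(z)-(U-\gamma-\ln z)=f(d)-U.$$
Substitute $U=f(d)-v$ and use $\Psi'\ge0$. For all real $v$ and all $d>0$, and by continuity for $d=0$, we obtain
$$f'(d)\,\Psi'(f(d)-v)\ge e^{f(d)-d}\max\{\varphi(v),0\}. \tag{8}$$

Choose an integer $L>\sigma$. Let $h=\sigma/L$ and $0<\delta\le h^2/(2\sigma+4)$. Consider the market with classes $r_j=e^{jh}$ and equally likely types $t=1,\dots,L$, where
$$o_{tj}=\begin{cases}f((t-j)h)-th,&j\le t,\\-\infty,&j>t.\end{cases}$$
For $d=(t-j)h\ge0$ we have $r_je^{o_{tj}}=e^{f(d)-d}\le1$, with equality at $j=t$. The types are therefore properly normalized.

Fix $X$. For $t=1,\dots,L+1$, put
$$U_t=\max_{j\le\min\{t,L\}}\big\{f((t-j)h)-X_j\big\}.$$
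This sequence is nondecreasing. We claim that, for $t\le L$,
$$\Psi(U_{t+1})-\Psi(U_t)\ge h(1-h)\big(V_t^\delta(X)-eh\big). \tag{9}$$
The claim is immediate if $V_t^\delta(X)=0$. Otherwise, let class $j$ attain $V_t^\delta(X)$, and let $d=(t-j)h$. Admissibility gives
$$U_t-\delta\le f(d)-X_j\le U_t.$$
By (7), $\delta\le h^2f'(d)/2$ and $f(d+h)-f(d)\ge(h-h^2/2)f'(d)$. Therefore
$$U_{t+1}\ge f(d+h)-X_j\ge U_t+\Delta,\qquad\text{where }\Delta=h(1-h)f'(d).$$
For $U\in[U_t,U_t+\Delta]$, the number $v=f(d)-U$ lies in $[X_j-h,X_j]$, because $\delta+\Delta\le h$. The function $\max\{\varphi,0\}$ is $e$-Lipschitz, so (8) gives
$$f'(d)\Psi'(U)\ge V_t^\delta(X)-eh.$$
Integrating over this interval proves (9).

Now sum (9) over $t$. The left side telescopes to at most $e^{1+\gamma}$. Since $Lh=\sigma$,
$$\mathrm{val}_\delta\le\frac{e^{1+\gamma}}{\sigma(1-h)}+eh. \tag{10}$$
Letting $L\to\infty$ and applying Lemma 3 gives $\rho^*(\kappa)\ge e^{-1-\gamma}\ln\kappa$. □

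### A.6 Proof of Corollary 1

*Proof.* In the last market, take $L=\lceil\sigma^3\rceil$ and a rational $\delta$ within a factor 2 of its upper limit. Then $h=\Theta(\sigma^{-2})$ and $\delta=\Theta(\sigma^{-5})$. By (10), the gap in Lemma 5 is at least $e^{-1-\gamma}\sigma-O(1)$.

The nests have size at most $K=\sigma^{O(1)}$. The right side of (4) is $\Omega(\sigma^{-5}/\ln\sigma)$, which exceeds $\sigma^{-6}$ for all sufficiently large $\kappa$. □
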